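# On the optimal rate of exact sampling in a density model with non-identically biased observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent observations are drawn from an unknown positive density $f$, each through its own known selection weight with an unknown normalizing constant. We determine how many exactly independent, $f$-distributed variables can be obtained from them in the long run. The weights are bounded, have integrals bounded below and a limiting design, and satisfy continuity and overlap conditions. They may vanish, and $f$ needs no smoothness. Among procedures valid for every positive density, the best almost sure number of outputs per observation is an infimum of ratios of Kullback–Leibler divergences. One procedure, which only selects and reorders the data, attains it at every $f$. This rate can be strictly smaller than the ratio of Fisher informations. For finitely many weights, we also find the best rate when they are chosen sequentially.

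**Keywords:** Bernoulli factory · Biased observations · Effective sample size · Exact sampling · Truncated data.

**Mathematics Subject Classification:** Primary 62B15 · Secondary 62G07, 62L05, 65C10.

## 1. Introduction

We work in the following model. Let $\mathcal X$ and $\mathcal T$ be compact metric spaces and $\mu$ a finite nonatomic measure with support $\mathcal X$. Let $\mathcal P$ be the set of probability measures with a $\mu$-a.e. positive density. For an unknown $P\in\mathcal P$ with density $f$, we observe independent variables $X_1,X_2,\ldots$, where $X_i$ has density

$$g_i(x)=\frac{w(t_i,x)f(x)}{\int w(t_i,y)f(y)\,\mu(dy)}.\tag{1}$$

The Borel function $w:\mathcal T\times\mathcal X\to[0,1]$ and the design $(t_i)$ are known. We make four assumptions.

- **(A1)** The measures $n^{-1}\sum_{i\le n}\delta_{t_i}$ converge weakly to a probability measure $\lambda$.
- **(A2)** For every $x$, the function $w$ is continuous at $(t,x)$ for $\lambda$-almost every $t$.
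- **(A3)** $\inf_t\int w(t,x)\mu(dx)>0$.
- **(A4)** There are finitely many open sets $U_k\subseteq\mathcal T$ with $\lambda(U_k)>0$, and Borel sets $A_k$ covering $\mathcal X$, such that $\inf_{U_k\times A_k}w>0$. The graph joining $k$ and $l$ when $\mu(A_k\cap A_l)>0$ is connected.

The aim is to turn the data into a sequence which is exactly i.i.d. with law $P$, losing as few observations as possible. Every method designed for direct observations can then be used with its finite-sample properties unchanged.

With finitely many weights, Equation (1) is the selection bias model of Vardi (1985) and Gill et al. (1988). Indicator weights give doubly truncated data; see Efron and Petrosian (1999). For density estimation with one weight, see Efromovich (2004). Chesneau and Hosseinioun (2012) allow one weight per observation, with known normalization. They obtain the usual wavelet rates with $n$ replaced by $z_n=\sum_{i\le n}v_i$, where $v_i\le\inf g_i/f$. Our starting point is that $z_n$ is also the expected number of points kept by rejection sampling applied to each observation separately. This number is zero when every weight vanishes on a set of positive measure. We ask what replaces it when the observations are treated jointly.

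Exact removal of bias goes back to von Neumann (1951). The optimal rate for extracting fair bits from a biased coin was found by Elias (1972); see also Peres (1992). Output laws depending on the unknown parameter are the subject of Keane and O'Brien (1994) and Nacu and Peres (2005), who raise the question of long-run rates for coins. Mendo (2019) gives a Fisher information bound in that setting. For a two-point parameter set and fixed sample sizes, Mu et al. (2021) characterize exact conversion of large samples by Rényi divergences. The closest work is Fotakis et al. (2022), who produce one exact draw from a finitely supported law using draws conditioned on subsets, with an upper bound on the cost. To our knowledge, the optimal exact rate in model (1) was not known, even for finitely many weights.

In the first part of this paper, we show that the optimal rate under (A1)–(A4) is the constant $\kappa_\lambda(P)$ of Equation (2). The main task is to attain it, without error and without knowledge of $P$. In the second part, the weights are chosen from a finite family in the light of past observations.

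Section 2 introduces exact samplers and the constant $\kappa_\lambda(P)$. The optimal rate is stated in Section 3, and sequential designs are treated in Section 4. Section 5 contains the proofs.

## 2. Exact Samplers and the Divergence Ratio

We write $Ph=\int h\,dP$ and set

$$u_t=\frac{w(t,\cdot)}{Pw(t,\cdot)},\qquad dP_t=u_t\,dP,\qquad W(x)=\int u_t(x)\,\lambda(dt).$$

Thus $X_i$ has law $P_{t_i}$. For $Q\in\mathcal P$, the laws $Q_t$ are defined in the same way.

**Definition 2.1** Let $\mathcal F_n$ be generated by $X_1,\ldots,X_n$ and by auxiliary randomness independent of the data. An *exact sampler* consists of stopping times $\tau_1\le\tau_2\le\cdots$ and $\mathcal F_{\tau_m}$-measurable variables $Y_m$, defined without reference to $P$. It is required that, for every $P\in\mathcal P$, each $\tau_m$ be almost surely finite and $(Y_m)_{m\ge1}$ be i.i.d. with law $P$. Its *yield* is $M_n=\#\{m:\tau_m\le n\}$.

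Let $K(P,Q)=P\log(dP/dQ)$. We define

$$K_\lambda(P,Q)=\int K(P_t,Q_t)\,\lambda(dt),\qquad 
\kappa_\lambda(P)=\inf_{\substack{Q\in\mathcal P\\ 0<K(P,Q)<\infty}}\frac{K_\lambda(P,Q)}{K(P,Q)}.\tag{2}$$

The corresponding ratio of Fisher informations is

$$\gamma_\lambda(P)=\inf_h\frac{\int \mathrm V_{P_t}[h]\,\lambda(dt)}{\mathrm V_P[h]},$$

where $h$ ranges over bounded functions with positive variance.

**Proposition 2.2** Under (A3),

$$\int \operatorname*{ess\,inf}_x u_t(x)\,\lambda(dt)\le\kappa_\lambda(P)\le\gamma_\lambda(P)\le\operatorname{ess\,inf}W\le1.$$

If (A4) also holds, then $\kappa_\lambda(P)>0$ for every $P\in\mathcal P$.

The first quantity is the counterpart of $z_n/n$. For a single weight, the first four quantities coincide. The assumptions cover the following two standard situations.

*Finitely many weights.* Let $w_1,\ldots,w_k:\mathbb R^p\to[0,1]$ be measurable and used with positive limiting frequencies. Suppose that their sum is bounded away from zero, and that the sets $\{w_j>0\}$ are connected through overlaps of positive measure. Replace $x$ by $(x,w_1(x),\ldots,w_k(x))\in[-\infty,\infty]^p\times[0,1]^k$. Take for $\mu$ the image of a finite measure equivalent to Lebesgue measure, and for $\mathcal X$ its support. The weights become continuous, and (A1)–(A4) hold.

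*Double truncation.* Let $\mathcal X=[0,1]$, $t=(\alpha,\beta)$ and $w(t,x)=\mathbb 1_{[\alpha,\beta]}(x)$. Suppose that the windows range over a compact set, have a limiting design, and meet $[0,1]$ in lengths bounded below. Then (A2) holds if the endpoints have no atoms in $[0,1]$ under $\lambda$. Assumption (A4) holds if $\lambda\{\alpha<x<\beta\}>0$ for all $x\in[0,1]$.

## 3. The Optimal Rate

**Theorem 3.1** Suppose that (A1)–(A3) hold. For every exact sampler and every $P\in\mathcal P$,

$$\limsup_{n\to\infty}\frac{M_n}{n}\le\kappa_\lambda(P)\qquad\text{almost surely.}$$

Our main result is that one sampler attains this bound at all $P$ simultaneously.

**Theorem 3.2** Suppose that (A1)–(A4) hold. There is an exact sampler such that, for every $P\in\mathcal P$,

$$\lim_{n\to\infty}\frac{M_n}{n}=\kappa_\lambda(P)\qquad\text{almost surely and in }\mathbb L^1.$$

Its outputs are observations $X_i$ with distinct indices.

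In particular, creating new points cannot improve on selecting existing ones. With a single weight, rejection sampling is optimal. With several weights, the answer need not be given by rejection or by Fisher information.

**Example 3.3** Split $\mathcal X$ into three cells, each of $P$-probability $1/3$. Use equally often the three indicator weights which exclude one cell. Then $z_n=0$ and $W=1$. If $Ph=0$ and $h$ has cell means $h_1,h_2,h_3$, then $P_kh=-h_k/2$. This gives $\gamma_\lambda(P)=3/4$.

If $Q$ has cell probabilities $p_1,p_2,p_3$, then

$$K_\lambda(P,Q)=K(P,Q)+\frac13\log\Big(\frac{27}{8}\prod_k(1-p_k)\Big),\qquad K(P,Q)\ge-\frac13\log(27p_1p_2p_3),$$

with equality when $dQ/dP$ is constant on cells. The elementary inequalities

$$\prod_k(1-p_k)\ge\frac89(p_1p_2+p_2p_3+p_3p_1)\ge\frac89\sqrt{3p_1p_2p_3}$$

give $K_\lambda\ge K/2$. The ratio tends to $1/2$ along $p=(1-2\epsilon,\epsilon,\epsilon)$ as $\epsilon\to0$. Hence $\kappa_\lambda(P)=1/2$: exactly half of the data can be kept. The obstruction comes from laws far from $P$, for which the sampler must also be exact.

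Here is a consequence for wavelet estimation.

**Corollary 3.4** Suppose that (A1)–(A4) hold, that $\mu$ is Lebesgue measure on $[-1,1]$ and that $f\le C_*$. Let $\widehat f_m$ be the hard thresholding estimator of Chesneau and Hosseinioun (2012), with unit weights and wavelets $db2N$, computed from $Y_1,\ldots,Y_m$ of Theorem 3.2. Let $f$ belong to a ball of the Besov space $B^s_{p,r}$ with $r\ge1$, and either $p\ge2$, $0<s<N$, or $1\le p<2$, $1/p<s<N$. Then, for large $m$,

$$\mathrm E\Big[\int(\widehat f_m-f)^2\Big]\le C\Big(\frac{\log m}{m}\Big)^{2s/(2s+1)},$$

and the number $\tau_m$ of observations used satisfies $\tau_m/m\to1/\kappa_\lambda(P)$ almost surely.

Exact tests and confidence bands transfer in the same way. Theorem 3.2 is a first-order result: it does not bound $\mathrm E[\tau_m]$ or the computing time. Theorem 3.1 concerns samplers valid on all of $\mathcal P$, so it does not apply when the normalizing constants are given.

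## 4. On the Sequential Choice of the Weights

Suppose now that $\mathcal T$ is finite and that $t_i$ may be any $\mathcal F_{i-1}$-measurable choice. Given $\mathcal F_{i-1}$, the variable $X_i$ has law $P_{t_i}$. The observations are then dependent, and the rule choosing the $t_i$ is part of the sampler.

**Theorem 4.1** Let $\mathcal T$ be finite, and let (A2)–(A4) hold for the uniform measure on $\mathcal T$. Set $\kappa^*(P)=\max_\lambda\kappa_\lambda(P)$, the maximum being over probability measures on $\mathcal T$. Every exact sampler satisfies $\limsup M_n/n\le\kappa^*(P)$ almost surely. One exact sampler satisfies $M_n/n\to\kappa^*(P)$ almost surely for every $P\in\mathcal P$.

## 5. Proofs

We begin with some elementary facts. For $c>0$, we have $Pw(t,\cdot)\ge c\,(\mu w(t,\cdot)-\mu\{f<c\})$. Hence (A3) gives $b=\inf_tPw(t,\cdot)>0$, and $u_t\le1/b$.

Put $\chi(z)=e^z-1-z$. If $dQ/dP$ is proportional to $e^h$ with $h\in\mathbb L^1(P)$, then

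$$K(P,Q)=\log Pe^h-Ph=\min_{c\in\mathbb R}P\chi(h-c).\tag{3}$$

The same formula holds for $(P_t,Q_t)$ with the same $h$. Since $\chi\ge0$, it allows divergences to be compared, as in Holley and Stroock (1987). For $h=\log(dQ/dP)$ and $D=K(P,Q)$, Pinsker's inequality and $h_+\le(e^h-1)_+$ give

$$P|e^h-1|\le\sqrt{2D},\qquad P|h|\le D+\sqrt{2D}.\tag{4}$$

We also need a slow exact sampler. The merging step below appears, for three points, in Fotakis et al. (2022).

**Lemma 5.1** Under (A1) and (A4), there is a procedure not depending on $P$ which, started at any index, stops almost surely and selects an observation with law $P$.

**Proof** Let $c>0$ bound $w$ from below on all the sets $U_k\times A_k$. Infinitely many $t_i$ lie in $U_k$. For these indices, accept $X_i$ with probability $c\,\mathbb 1_{A_k}(X_i)/w(t_i,X_i)$. Each attempt succeeds with probability at least $cP(A_k)>0$, and an accepted point has law $P(\cdot\mid A_k)$.

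Suppose that we can draw $\xi\sim P(\cdot\mid A)$ and $\xi'\sim P(\cdot\mid A')$ independently, where $P(A\cap A')>0$. Return $\xi$ if $\xi'\in A$. Return $\xi'$ if $\xi'\notin A$ and $\xi\in A'$. Otherwise try again. One trial returns a point in $dx$ with probability

$$\frac{P(A\cap A')}{P(A)P(A')}\,\mathbb 1_{A\cup A'}(x)\,P(dx).$$

So we can draw from $P(\cdot\mid A\cup A')$. By connectedness, finitely many merging steps reach $\mathcal X$. ■

**Proof [Proposition 2.2]** The first inequality follows from Equation (3). For the second, take $dQ/dP\propto e^{sh}$ and let $s\to0$. The choice $h=\mathbb 1_A$ gives

$$P(W\mathbb 1_A)\ge\gamma_\lambda(P)P(A)(1-P(A)).$$

Since $P$ is nonatomic, this implies $W\ge\gamma_\lambda(P)$ a.e. Also $PW=1$.

Assume (A4), and write $K_A=K(P(\cdot\mid A),Q(\cdot\mid A))$. With $c$ as above, Equation (3) gives $K_\lambda(P,Q)\ge c\lambda(U_k)P(A_k)K_{A_k}$. Let $s>0$ be the success probability under $P$ of one merging trial. Data processing and the chain rule give $sK_{A\cup A'}\le K_A+K_{A'}$. By induction, $K(P,Q)\le CK_\lambda(P,Q)$ with $C$ independent of $Q$. This proves Proposition 2.2. ■

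**Proof [Theorem 3.1]** We use a change of measure in the manner of Wald (1945). Fix $Q$ with $0<D=K(P,Q)<\infty$, and put $h=\log(dQ/dP)$,

$$\Lambda_n=\prod_{i\le n}\frac{dQ_{t_i}}{dP_{t_i}}(X_i),\qquad R_m=\prod_{k\le m}e^{h(Y_k)}.$$

Exactness under $Q$ gives $\mathrm E_P[\Lambda_{\tau_m}/R_m]=\mathrm E_Q[1/R_m]=1$. By Markov's inequality and the Borel–Cantelli lemma, $\Lambda_{\tau_m}\le m^2R_m$ eventually. Exactness under $P$ gives $-m^{-1}\log R_m\to D$. Therefore

$$\liminf_{m\to\infty}\frac{-\log\Lambda_{\tau_m}}{m}\ge D\quad\text{almost surely,}\tag{5}$$

and in particular $\tau_m\to\infty$.

The variables $h(X_i)$ are independent. Their tails are bounded by $1/b$ times those of $h$ under $P$, so they obey the strong law after centering. The function $t\mapsto K(P_t,Q_t)$ is bounded by $D/b$. It is $\lambda$-a.e. continuous, by (A2), Fubini's theorem and dominated convergence. Thus $-n^{-1}\log\Lambda_n\to K_\lambda(P,Q)$ almost surely.

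Equation (5) now gives $\limsup m/\tau_m\le K_\lambda(P,Q)/D$. Since $\tau_{M_n}\le n$, a minimizing sequence of laws $Q$ proves Theorem 3.1. ■

**Proof [Theorem 3.2]** We reduce the problem to the generation of multinomial counts. A fast rule produces each count vector with slightly less than its correct probability, *for every value of the parameter*. A slow rule supplies the missing probability. Splitting a law into a fast part and a rare correction is a classical device (Marsaglia, 1961). Here the domination must hold for an unknown law, and this is where Equation (2) enters.

*Step 1: finite models.* Fix nested sequences of finite Borel partitions of $\mathcal T$ and $\mathcal X$, indexed by a level $\ell\ge1$, with diameters tending to zero. Let $w^\ell$ equal $\inf_{B\times A}w$ on each product $B\times A$ of parts of level $\ell$.

The non-null parts $A$ of $\mathcal X$ are called *cells*. We arrange that there are at least two at each level. The parts $B$ of $\mathcal T$ such that $w^\ell(B,A)>0$ for some cell $A$ are called *strata*.

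Fix $\ell$. Let $d$ be the number of cells and $\Delta$ the set of positive probability vectors indexed by them. Put $\theta_\ell(P)=(P(A))_A\in\Delta$. For $\theta,\vartheta\in\Delta$ and a nonnegative vector $a=(a_B)$ indexed by strata, set

$$\theta^B_A=\frac{w^\ell(B,A)\theta_A}{\sum_{A'}w^\ell(B,A')\theta_{A'}},\qquad F_a(\theta)=\sum_Ba_B\theta^B,\qquad K_a(\theta,\vartheta)=\sum_Ba_BK(\theta^B,\vartheta^B).$$

Let $\kappa^\ell(a,\theta)$ be the largest number $\kappa$ such that

$$K_a(\theta,\vartheta)\ge\kappa K(\theta,\vartheta)\ \text{ for all }\vartheta\in\Delta,\qquad F_a(\theta)\ge\kappa\theta\ \text{ coordinatewise.}\tag{6}$$

If $\max_A|\log(\theta'_A/\theta_A)|\le\delta$, then $\theta'^B\ge e^{-2\delta}\theta^B$ and $\theta'\le e^\delta\theta$. By Equation (3),

$$\kappa^\ell(a,\theta')\ge e^{-3\delta}\kappa^\ell(a,\theta).\tag{7}$$

*Step 2: the fast rule.* Let $\pi_\theta$ be the multinomial probability function with $m$ trials and parameter $\theta$. Given $\theta^0\in\Delta$, let

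$$\Theta_\delta=\{\theta\in\Delta:\max_A|\log(\theta_A/\theta^0_A)|\le\delta\}.$$

**Lemma 5.2** For every $\ell$ and $\epsilon\in(0,1/2]$, there is $n_*(\ell,\epsilon)$ with the following property. Let $n\ge n_*(\ell,\epsilon)$, let the $na_B$ be nonnegative integers with sum at most $n$, and suppose that

$$\min_A\theta^0_A\ge\epsilon,\qquad \epsilon n\le m\le e^{-10\epsilon}n\,\kappa^\ell(a,\theta^0).$$

For each stratum $B$, draw $na_B$ cell labels with law $\theta^B$, all independently. Let $S$ be the vector of pooled cell counts, and put $\eta=(\log n)^{-5}$. There is a randomized rule, based on $S$ and not depending on $\theta$, which either fails or returns a count vector $y\le S$ with sum $m$, such that:

1. The probability $q_\theta(y)$ of returning $y$ satisfies $q_\theta(y)\le(1-\eta/2)\pi_\theta(y)$ for all $y$ and all $\theta\in\Delta$.
2. The probability of failure is at most $(\log n)^{-4}$ for $\theta\in\Theta_\epsilon$.

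**Proof** Constants in this proof depend only on $\epsilon$ and on the matrix $w^\ell$, and $n$ is large in terms of these. We have $\epsilon n\le m\le n$. By Equation (7), for $\theta\in\Theta_{3\epsilon}$,

$$nK_a(\theta,\cdot)\ge e^\epsilon mK(\theta,\cdot),\qquad nF_a(\theta)\ge e^\epsilon m\theta.\tag{8}$$

For matrices and Gaussian densities, we identify vectors of prescribed sum with their first $d-1$ coordinates. Put

$$\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^\top,\qquad I(\theta)=\sum_Ba_B\Sigma(\theta^B).$$

These are the Jacobians of $\theta$ and $F_a(\theta)$ with respect to the parameters $\log(\theta_A/\theta_d)$. Hence $F_a$ has Jacobian $I\Sigma^{-1}$ with respect to $\theta$. The vector $S$ has mean $nF_a(\theta)$ and covariance $nI(\theta)$. A second-order expansion of Equation (8) gives $nI\ge e^\epsilon m\Sigma$ on $\Theta_{3\epsilon}$. On this set,

$$\Gamma=\Sigma-\frac mn\Sigma I^{-1}\Sigma\ge(1-e^{-\epsilon})\Sigma.$$

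Thus $\Sigma$, $I$ and $\Gamma$ have eigenvalues bounded above and away from zero there. They are Lipschitz, and $F_a$ has bounded second derivatives.

The identity

$$\langle F_a(\vartheta)-F_a(\theta),\log(\vartheta/\theta)\rangle=K_a(\theta,\vartheta)+K_a(\vartheta,\theta),$$

with Equation (8), shows that $|F_a(\vartheta)-F_a(\theta)|\ge c|\vartheta-\theta|$ on $\Theta_{3\epsilon}$. So $F_a$ is injective there, and it is open on the interior. For $\theta\in\Theta_\epsilon$, it follows that $F_a(\Theta_{2\epsilon})$ contains a ball of fixed radius about $F_a(\theta)$.

We now define the rule. Let $L=(\log n)^{1/4}$, and let $\phi_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. If $S/n\notin F_a(\Theta_{2\epsilon})$, fail. Otherwise write $S/n=F_a(\widehat\theta)$ with $\widehat\theta\in\Theta_{2\epsilon}$. Return each integer vector $y$ of sum $m$ with probability

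$$(1-\eta)\,m^{-(d-1)/2}\,\phi_{\Gamma(\widehat\theta)}\Big(\frac{y-m\widehat\theta}{\sqrt m}\Big)\mathbb 1_{\{|y-m\widehat\theta|\le L\sqrt m\}},\tag{9}$$

and fail with the remaining probability.

Without the indicator, these numbers sum to $(1-\eta)(1+O(m^{-1/2}))\le1$. The indicator removes mass $O(e^{-cL^2})$. By Hoeffding's inequality, $\widehat\theta$ exists with probability $1-O(e^{-cn})$ when $\theta\in\Theta_\epsilon$. This proves assertion 2. Every returned $y$ is positive, and $y\le e^\epsilon m\widehat\theta\le S$ by Equation (8).

To prove assertion 1, fix a vector $y$ which can be returned and any $\theta\in\Delta$. Put $\vartheta=y/m$ and $D=K(\vartheta,\theta)$. The vector $\vartheta$ is within $L/\sqrt m$ of $\Theta_{2\epsilon}$, so it lies in $\Theta_{3\epsilon}$. Stirling's formula gives

$$\pi_\theta(y)=\pi_\vartheta(y)e^{-mD}=m^{-(d-1)/2}\phi_{\Sigma(\vartheta)}(0)\,e^{-mD}\,(1+O(1/m)).\tag{10}$$

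Let $E_y$ be the event that $\widehat\theta$ exists and $|\widehat\theta-\vartheta|\le L/\sqrt m$. Let $C_0$ be a large constant.

Suppose first that $mD\ge C_0L^2$, and put $h=\log(\theta/\vartheta)$. Equation (4) gives $|h|\le C(D+\sqrt D)$, however close $\theta$ is to the boundary of $\Delta$. The log-likelihood ratio of $\theta$ to $\vartheta$ for the labels is

$$\langle S-nF_a(\vartheta),h\rangle-nK_a(\vartheta,\theta).$$

On $E_y$, we have $|S-nF_a(\vartheta)|\le CL\sqrt m$. By Equation (8) at $\vartheta$, the log-likelihood ratio on this event is at most

$$CL\sqrt m\,(D+\sqrt D)-e^\epsilon mD\le-(1+\epsilon/2)mD,$$

provided that $C_0$ is large enough. Equations (9) and (10) then give

$$q_\theta(y)\le Cm^{-(d-1)/2}e^{-(1+\epsilon/2)mD}\le Ce^{-\epsilon C_0L^2/2}\pi_\theta(y)\le\tfrac12\pi_\theta(y).$$

Suppose next that $mD<C_0L^2$. Then $\xi=\sqrt m(\vartheta-\theta)$ satisfies $|\xi|\le CL$, and $\theta\in\Theta_{3\epsilon}$. With all matrices evaluated at $\theta$, put

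$$Z=\sqrt m\,\Sigma I^{-1}\big(S/n-F_a(\theta)\big).$$

On $E_y$, Taylor's formula gives $\sqrt m(\widehat\theta-\theta)=Z+O(L^2/\sqrt m)$ and $\Gamma(\widehat\theta)=\Gamma+O(L/\sqrt m)$. Therefore

$$m^{(d-1)/2}q_\theta(y)\le(1-\eta)\big(\mathrm E_\theta[\phi_\Gamma(\xi-Z)]+CL^2/\sqrt m\big).$$

The vector $Z$ is a sum of at most $n$ independent centered vectors of size $O(n^{-1/2})$, and its covariance is $\Sigma-\Gamma$. The third derivatives of $\phi_\Gamma$ are bounded. Lindeberg's replacement by Gaussian vectors yields

$$\mathrm E_\theta[\phi_\Gamma(\xi-Z)]=\phi_\Sigma(\xi)+O(n^{-1/2}).$$

Now $\phi_\Sigma(\xi)\ge e^{-CL^2}=n^{-o(1)}$, and expanding $D$ in Equation (10) gives

$$m^{(d-1)/2}\pi_\theta(y)=\phi_\Sigma(\xi)\big(1+O(L^3/\sqrt m)\big).$$

Hence $q_\theta(y)\le(1-\eta)(1+n^{-1/3})\pi_\theta(y)\le(1-\eta/2)\pi_\theta(y)$. ■

*Step 3: the correction.* We use the following result.

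**Theorem 5.3** (Keane and O'Brien, 1994). Let $\Phi:(0,1)\to(0,1)$ be continuous. Suppose that $\min\{\Phi(s),1-\Phi(s)\}\ge\min\{s,1-s\}^k$ for some integer $k\ge1$ and all $s$. There is a procedure which, given independent Bernoulli$(s)$ variables with $s\in(0,1)$ unknown, stops almost surely and returns a Bernoulli$(\Phi(s))$ variable.

**Lemma 5.4** In the setting of Lemma 5.2, let $\theta=\theta_\ell(P)$. There is a procedure not depending on $P$ which uses almost surely finitely many independent draws from $P$, and returns $y$ with probability proportional to $\pi_\theta(y)-q_\theta(y)$.

**Proof** Draws from $P$ give draws from $\pi_\theta$. By rejection, they also give draws from each $\theta^B$, and so independent runs of the fast rule.

Draw $y$ from $\pi_\theta$. Whether $q_\theta(y)$ vanishes does not depend on $\theta\in\Delta$. If it vanishes, return $y$.

Otherwise use the following Bernoulli race; compare Dughmi et al. (2017). Toss a fair coin to choose between a run of the fast rule and a draw from $\pi_\theta$, and repeat until the result is $y$. The last attempt used the fast rule with probability $s=q_\theta(y)/(q_\theta(y)+\pi_\theta(y))$. Independent races give independent Bernoulli$(s)$ variables.

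Apply Theorem 5.3 with $\Phi(s)=\min\{s/(1-s),1-\eta/2\}$. By Lemma 5.2, we obtain an event of probability $q_\theta(y)/\pi_\theta(y)$. If it occurs, start again with a new $y$. If not, return $y$. Each proposal is accepted with probability at least $\eta/2$, and the accepted vector has the required law. ■

*Step 4: the finite models lose no rate.* Equation (2) involves laws arbitrarily far from $P$, so this requires more than a local approximation.

**Lemma 5.5** Assume (A2) and (A3). Let $\ell_j\to\infty$, and let finite measures $\nu_j$ converge weakly to $\lambda$. Put $a^j=(\nu_j(B))_B$, where $B$ ranges over the strata of level $\ell_j$. Then

$$\int P\big(w(t,\cdot)-w^{\ell_j}(t,\cdot)\big)\nu_j(dt)\to0,\qquad \liminf_{j\to\infty}\kappa^{\ell_j}\big(a^j,\theta_{\ell_j}(P)\big)\ge\kappa_\lambda(P).$$

**Proof** Write $\kappa=\kappa_\lambda(P)$. By homogeneity, we may take the $\nu_j$ to be probability measures. Choose random variables $T_j\sim\nu_j$ converging almost surely to $T\sim\lambda$. In this proof, $\mathrm E$ refers to these variables.

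If $w$ is continuous at $(T,x)$ and $x_j\to x$, then $w(T_j,x_j)$, $w^{\ell_j}(T_j,x_j)$ and $w(T,x_j)$ all tend to $w(T,x)$. Almost surely, $P$-almost every $x$ is such a point of continuity. Dominated convergence proves the first assertion. It also shows that $Pw^{\ell_j}(T_j,\cdot)\to Pw(T,\cdot)\ge b$ almost surely.

Let $v=u_T$. Let $v_j=w^{\ell_j}(T_j,\cdot)/Pw^{\ell_j}(T_j,\cdot)$ when the denominator is at least $b/2$, and let $v_j=1$ otherwise. The latter event has probability $o(1)$. These functions are bounded by $2/b$ and have $P$-integral one. Applying (A2) along convergent subsequences $x_j\to x$ in the compact space $\mathcal X$, we obtain

$$\delta_j=\sup_x\mathrm E|v_j(x)-v(x)|\to0.\tag{11}$$

Since $\mathrm E[v]=W\ge\kappa$ a.e., the second condition in Equation (6) holds with constant $\kappa-o(1)$.

For $Q\in\mathcal P$ and $h=\log(dQ/dP)$, put $H(v,Q)=\log Qv-P(vh)$. Then $\mathrm E[H(v,Q)]=K_\lambda(P,Q)$. Let $\theta=\theta_{\ell_j}(P)$. If $dQ/dP=\vartheta_A/\theta_A$ on each cell $A$, then $K(P,Q)=K(\theta,\vartheta)$ and

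$$K_{a^j}(\theta,\vartheta)\ge\mathrm E[H(v_j,Q)]-o(1)K(P,Q),$$

uniformly in $\vartheta$. So it suffices to prove

$$\liminf_{j\to\infty}D_j^{-1}\,\mathrm E[H(v_j,Q_j)]\ge\kappa\tag{12}$$

for every sequence $Q_j\in\mathcal P$ with $0<D_j=K(P,Q_j)<\infty$. Write $h_j=\log(dQ_j/dP)$. Passing to subsequences leaves two cases.

*Case 1: $(D_j)$ is bounded.* With $\psi(z)=z-1-\log z$, we have

$$H(v,Q_j)=P(v\chi(h_j))-\psi(Q_jv),$$

and likewise for $v_j$. By Jensen's inequality and Equation (4), $Q_jv$ and $Q_jv_j$ are bounded away from zero. Both are within $C\sqrt{D_j}$ of one, so $|\psi'|\le C\sqrt{D_j}$ between them. Moreover,

$$\mathrm E|Q_jv_j-Q_jv|\le\delta_jP|e^{h_j}-1|\le\delta_j\sqrt{2D_j}.$$

As $P\chi(h_j)=D_j$, we get $\mathrm E|H(v_j,Q_j)-H(v,Q_j)|\le C\delta_jD_j$. This gives Equation (12).

*Case 2: $D_j\to\infty$.* Put $g=W-\kappa\ge0$. By Equations (4) and (11),

$$\mathrm E[H(v_j,Q_j)]-\kappa D_j=\mathrm E[\log Q_jv_j]-P(gh_j)+o(D_j).\tag{13}$$

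At each fixed level, $\sum_AP(A)\log(P(A)/Q_j(A))\le D_j$. We may therefore pass to a subsequence along which $-D_j^{-1}\log Q_j(A)$ converges to a finite limit $J_A\ge0$ for every cell of every level. We may also assume that $Q_j$ converges weakly, and we fix a point $x^*$ in the support of the limit.

Let $J_\ell$ equal $J_A$ on each cell $A$ of level $\ell$. These functions increase a.e. to a function $J$, and $PJ\le1$.

Let $\bar h_j$ equal $\log(Q_j(A)/P(A))$ on the cells of a fixed level $\ell$. Since $Pe^{h_j-\bar h_j}=1$, we have $P(g(h_j-\bar h_j))\le\|g\|_\infty$. Letting first $j$ and then $\ell$ tend to infinity gives

$$\liminf_j\,-D_j^{-1}P(gh_j)\ge P(gJ).\tag{14}$$

Define a random variable $G$ as follows. If $v(x^*)>0$, put $G=0$. Otherwise let $G$ be the essential infimum of $J$ on $\{v>0\}$.

Suppose that $w$ is continuous and positive at $(T,x)$. Then $v_j\ge c>0$ on a fixed open neighborhood $O$ of $x$ for all large $j$. For $P$-almost every such $x$, the set $O$ contains a cell containing $x$, and so $\liminf D_j^{-1}\log Q_jv_j\ge-J(x)$. If $x=x^*$, then $\liminf Q_j(O)>0$, and this lower limit is at least zero. By (A2), it is thus almost surely at least $-G$.

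The variables $D_j^{-1}\log Q_jv_j$ are uniformly bounded below, by Jensen's inequality and Equation (4). Fatou's lemma gives

$$\liminf_jD_j^{-1}\mathrm E[\log Q_jv_j]\ge-\mathrm E[G].\tag{15}$$

It remains to show that $\mathrm E[G]\le P(gJ)$. For $s>0$ and an open ball $O$ about $x^*$, consider the finite measure $R=P(\cdot\mid O)+e^{-sJ}P$. Its mass is at least one. The function $h=\log(dR/dP)$ is integrable and at least $-sJ$. Applying Equation (2) to $R/R(\mathcal X)$ gives

$$\mathrm E[\log Rv]\ge P(gh)+\kappa\log R(\mathcal X)\ge-sP(gJ).$$

Shrink $O$ to $x^*$. For fixed $s$, the variables $\log Rv$ are uniformly bounded, so (A2) gives

$$\mathrm E\big[\log\big(v(x^*)+P(ve^{-sJ})\big)\big]\ge-sP(gJ).$$

The argument of the logarithm is at most $(1+1/b)e^{-sG}$. Dividing by $s$ and letting $s\to\infty$ yields $\mathrm E[G]\le P(gJ)$. With Equations (13)–(15), this proves Equation (12). ■

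*Step 5: the sampler.* Divide the indices into consecutive deterministic blocks $I_j=(n_{j-1},n_j]$ with three properties: $n_j/n_{j-1}\to1$; $|I_j|\ge e^{\sqrt j}$ for large $j$; and the empirical measure of $(t_i)_{i\in I_j}$ tends to $\lambda$.

To construct them, let $\beta(n)$ be the supremum, over $n'\ge n$, of the bounded Lipschitz distance between $\lambda$ and the empirical measure of $t_1,\ldots,t_{n'}$. Take $n_0=0$, $n_1=2$ and

$$n_j=\big\lceil n_{j-1}\big(1+j^{-1/2}+\beta(n_{j-1})^{1/2}\big)\big\rceil.$$

Then $n_j\ge e^{2\sqrt j-O(\log j)}$, and the distance for block $I_j$ is $O(\beta(n_{j-1})^{1/2})$.

The sampler works in rounds. Each round starts with the first block lying entirely after all observations read so far. Let $n$ be its length, and let $M$ be the number of previous outputs.

1. Let $r\ge2$ be the largest integer such that $r^9\le M$ and $n\ge n_*(\ell,1/r)$ for all $\ell\le r$. Put $\epsilon=1/r$. Let $\ell\le r$ be the largest level at which all cell frequencies of $Y_1,\ldots,Y_M$ are at least $\epsilon$. Let $\theta^0$ be the vector of these frequencies.
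2. Accept each $X_i$ in the block with probability $w^\ell(t_i,X_i)/w(t_i,X_i)$. Let $na_B$ be the number of accepted indices with $t_i\in B$. Put $m=\lfloor e^{-10\epsilon}n\kappa^\ell(a,\theta^0)\rfloor$.
3. If $r$ or $\ell$ does not exist, or if $m<\epsilon n$, output one point by applying Lemma 5.1 after the block, and end the round.
4. Otherwise apply the fast rule to the cell counts of the accepted points. If it returns $y$, take the first $y_A$ accepted points in each cell $A$.
5. If the fast rule fails, obtain $y$ from Lemma 5.4, and then obtain $y_A$ new draws from $P(\cdot\mid A)$ for each $A$ by rejection. All the required draws from $P$ come from Lemma 5.1, applied after the block.
6. Output the $m$ points in uniformly random order.

Every round ends almost surely and outputs at least one point. No index is output twice.

*Step 6: exactness.* Condition on the history before a round and on its acceptance indicators. This fixes $\ell$, $a$, $\theta^0$ and the number of outputs of the round. If item 3 applies, the single output has law $P$.

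Otherwise put $\theta=\theta_\ell(P)$. The accepted points are independent, and those of stratum $B$ have law proportional to $w^\ell(B,\cdot)P$. Their cell labels therefore have the law assumed in Lemma 5.2. The failure probability is $\sum_y(\pi_\theta(y)-q_\theta(y))$. So the final count vector equals $y$ with probability

$$q_\theta(y)+\big(\pi_\theta(y)-q_\theta(y)\big)=\pi_\theta(y),$$

whether or not $\theta^0$ is close to $\theta$.

The function $w^\ell(B,\cdot)$ is constant on cells. Given all their labels, the accepted points are thus independent with laws $P(\cdot\mid A)$, and the fast rule uses only those labels. In both items 4 and 5, given $y$, we therefore have $y_A$ independent draws from each $P(\cdot\mid A)$. After random ordering, the outputs of the round have conditional law $P^{\otimes m}$.

The conditioning determines all earlier outputs, and also the positions which the outputs of this round occupy in the sequence $(Y_k)$. Summing over the round containing position $k$ shows that $Y_k$ has law $P$ given $Y_1,\ldots,Y_{k-1}$. The sampler is exact.

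*Step 7: the rate.* We now know that the outputs are i.i.d. Apply Hoeffding's inequality and the Borel–Cantelli lemma. Almost surely, for all large $M$, the cell frequencies of $Y_1,\ldots,Y_M$ are within $M^{-1/3}$ of their means, at all levels $\ell\le M$ having at most $M$ cells.

It follows that $r\to\infty$ and $\ell\to\infty$ along the rounds. The chosen level has at most $r$ cells, $M^{-1/3}\le\epsilon^3$ and $\min\theta^0\ge\epsilon$. So $\theta_\ell(P)\in\Theta_\epsilon$ in all late rounds.

Given the past, the expected fraction of rejections in item 2 is at most $1/b$ times the block average of $P(w(t_i,\cdot)-w^\ell(t_i,\cdot))$. This tends to zero by Lemma 5.5. By Hoeffding's inequality, applied conditionally, the actual fraction also tends to zero almost surely. Hence the measures $n^{-1}\sum_{i\text{ accepted}}\delta_{t_i}$ tend to $\lambda$. Applying Lemma 5.5 pathwise, together with Equation (7), gives

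$$\liminf m/n\ge\kappa_\lambda(P)>0$$

along the rounds. In particular, item 3 applies only finitely often.

Consider the event that block $I_j$ starts a round in which $\theta_\ell(P)\in\Theta_\epsilon$ and the fast rule fails. Its probability is at most $(\log|I_j|)^{-4}\le j^{-2}$ for large $j$. Thus item 5 also applies only finitely often, almost surely.

Eventually, every round uses exactly one block and releases its outputs at the end of that block. Since $n_j/n_{j-1}\to1$, we obtain $\liminf M_n/n\ge\kappa_\lambda(P)$. Theorem 3.1 gives the reverse bound. Convergence in $\mathbb L^1$ follows from $M_n\le n$. This proves Theorem 3.2. ■

**Proof [Corollary 3.4]** The variables $Y_1,\ldots,Y_m$ are i.i.d. with density $f$. The risk bound is therefore Theorem 4.1 of Chesneau and Hosseinioun (2012) with unit weights. The limit of $\tau_m/m$ follows from Theorem 3.2 and $\kappa_\lambda(P)>0$. ■

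**Proof [Theorem 4.1]** By Equation (3), the vectors $(K(P_t,Q_t)/K(P,Q))_{t\in\mathcal T}$ lie in $[0,1/b]^{\mathcal T}$. Hence $\lambda\mapsto\kappa_\lambda(P)$ is Lipschitz and has a maximizer $\lambda^*$. Choose a countable family of laws $Q$ whose vectors are dense in the set of all such vectors.

The upper bound follows the reasoning of Chernoff (1959). Equation (5) remains valid, because the rule choosing the weights does not depend on $P$. Let $N_t(n)$ count the uses of $t$ up to time $n$. The strong law for each weight gives

$$-\log\Lambda_n=\sum_tN_t(n)K(P_t,Q_t)+o(n)$$

almost surely, simultaneously for the chosen laws $Q$. Take a subsequence along which $m/\tau_m$ tends to its upper limit and $(N_t(\tau_m)/\tau_m)_t$ tends to some $\lambda$. Equation (5) bounds this upper limit by $\kappa_\lambda(P)\le\kappa^*(P)$.

To attain the bound, use the sampler of Step 5 with $|I_j|=\lceil e^{\sqrt j}\rceil$ and with $\mathcal T$ partitioned into singletons. After item 1, choose the proportions $\rho\in n^{-1}\mathbb N^{\mathcal T}$ of the weights in the block so as to maximize $\kappa^\ell(\rho,\theta^0)$. At all other times, cycle through $\mathcal T$. Step 6 is unchanged, and so are the conclusions of Step 7 about $r$, $\ell$ and $\theta^0$.

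Compare $\rho$ with proportions tending to $\lambda^*$. Lemma 5.5 and Equation (7) give

$$\liminf\kappa^\ell(\rho,\theta_\ell(P))\ge\kappa^*(P).$$

For large $\ell$ and $\theta=\theta_\ell(P)$, we have $\theta^B\le(2/b)\theta$ for every stratum. By Equation (3), the function $\kappa^\ell(\cdot,\theta)$ is then Lipschitz, uniformly in $\ell$. Since $\max_tP(w(t,\cdot)-w^\ell(t,\cdot))\to0$, the fraction of rejections tends to zero, and so $a-\rho\to0$. Hence $\liminf m/n\ge\kappa^*(P)$. The last two paragraphs of Step 7, with the upper bound just proved, finish the proof of Theorem 4.1. ■
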